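# Two Tuning Parameters per Boundary: A Sharp Limit on Sign Recovery by the Mesh-Free Functional Double-Sparsity Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally sparse estimates in scalar-on-function regression are interpreted through their sign patterns. The functional adaptive double-sparsity (FadDoS) estimator of Cao et al. (2023) combines an $L^1$ penalty with a second-derivative penalty, and its stated guarantee for zero subregions is pointwise. In this study, we ask whether the guarantee can be strengthened to recovery of the sign pattern. Call the boundary of a zero subregion *clean* if the function does not change sign infinitely often there. For continuous covariates with a nondegenerate infinite-dimensional law, we prove that the exact, mesh-free minimizer of the FadDoS criterion, tuned over any countable grid, almost surely has no clean boundary. This holds at every sample size. If the covariates are also Lipschitz, an oracle controlling $p$ real tuning parameters, under a piecewise Lipschitz tuning rule, can almost surely make at most $\lfloor p/2\rfloor$ boundaries clean. An example attains this bound. The three parameters of FadDoS can therefore produce one clean boundary, but almost surely never two. For the B-spline estimator with fixed sample and tuning, and such covariates with Hölder continuous derivatives, each boundary carries $(2/\log\rho+o(1))\log M$ sign changes as the number $M$ of knots grows, with an explicit $\rho$. Using a first-derivative penalty, or adding a total variation term, makes every boundary of the mesh-free minimizer clean.

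## 1 Introduction

Scalar-on-function regression relates an outcome to one or more recorded curves. When the fitted coefficient functions are locally sparse, the analyst can divide the time domain into periods of positive association, negative association and no association. Cao et al. (2023) use this reading to study joint movements in elderly subjects. Their FadDoS estimator selects curves and zero subregions together by minimizing a convex criterion with three tuning parameters.

However, such a reading uses the signs of the estimate at all time points at once, whereas the oracle property stated for FadDoS concerns one point at a time. For the ordinary lasso, the whole sign vector can be recovered under an irrepresentable condition (Zhao and Yu (2006)) or with adaptive weights (Zou (2006)). One might expect good weights and careful tuning to do the same for coefficient functions.

Several estimators address local sparsity, including those of James et al. (2009), Zhou et al. (2013) and Lin et al. (2017). In function-on-function regression, Centofanti et al. (2022) obtain pointwise sign consistency with slowly growing numbers of knots, and recommend as many knots as is practical. Park et al. (2022) study an $L^1$ penalty with a first-derivative penalty directly in a Sobolev space. To our knowledge, no lower bound on what tuning can achieve for the sign pattern is available for these methods.

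The closest mathematical work comes from optimal control. Fuller (1960) found optimal controls that switch infinitely often. Berkovitz and Pollard (1967) studied a variational problem combining $\int|y|$ and $\int(y'')^2$, whose solution oscillates in the same way. Kupka (1990) and Zelikin and Borisov (1994) showed that such behavior is stable under perturbation, and it also appears in minimax kernels (Leonov (1997)). In our setting, this classical mechanism forces oscillation at a boundary where the optimality inequality is strict. It does not exclude boundaries where equality holds. Those are the boundaries that a tuning procedure aiming at the correct signs would have to find.

In this paper, we determine how many such boundaries can be found. Our contribution is three-fold. First, for nondegenerate infinite-dimensional covariates, we bound the number of clean boundaries of the mesh-free estimator, simultaneously over all values of the tuning parameters. The bound holds in finite samples and allows data-dependent weights. Second, for the second-derivative penalty and Lipschitz covariates, we show that the resulting cost of two tuning parameters per boundary is exact. Third, for covariates with Hölder continuous derivatives, we find the number of sign changes of the B-spline estimator, including the leading constant, when the knots are refined on a fixed sample.

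Section 2 introduces the estimators and Section 3 states the results. Section 4 gives examples, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Methodology

### 2.1 Sign Patterns in the Model with Multiple Functional Covariates

We observe $n\ge2$ independent copies from the model

$$Y_i=\mu+\sum_{j=1}^J\int_0^1X_{ij}(t)\beta_j(t)\,dt+\epsilon_i,\tag{1}$$

where $X_i=(X_{i1},\dots,X_{iJ})$ belongs to $E=C([0,1];\mathbb R^J)$. The error $\epsilon_i\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $X_i$. Write $Z=(X_1,\dots,X_n,Y)$ for the data.

A point $a\in(0,1)$ is a *boundary point* of a continuous function $f$ if $f$ vanishes on a one-sided neighborhood of $a$, but on no two-sided neighborhood. It is *clean* if $f\ge0$ or $f\le0$ on some neighborhood of $a$. At any other boundary point, $f$ changes sign infinitely often.

An estimate *recovers the sign pattern* if $\operatorname{sgn}\hat\beta_j=\operatorname{sgn}(\beta_j\circ h_j)$ for every $j$, where the $h_j$ are increasing homeomorphisms of $[0,1]$. This definition allows arbitrary errors in the locations of the subregions. It does require $\hat\beta_j$ and $\beta_j$ to have equally many clean boundary points.

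### 2.2 The Mesh-Free Double-Sparsity Estimator

Let $H^m$ be the Sobolev space of order $m$ on $(0,1)$. Put $\|f\|_\varphi^2=\|f\|_2^2+\varphi\|f^{(m)}\|_2^2$, with inner product $\langle\cdot,\cdot\rangle_\varphi$. The *mesh-free estimator* minimizes, over $\mu\in\mathbb R$ and $\beta_j\in H^m$,

$$\frac12\sum_{i=1}^n\Big[Y_i-\mu-\sum_j\int X_{ij}\beta_j\Big]^2+\sum_jP_j(\beta_j),\qquad P_j(f)=\int\alpha_j|f|+\kappa_j\|f\|_{\varphi_j}.\tag{2}$$

The *penalty levels* are positive numbers $\kappa_j,\varphi_j$ and positive Lipschitz functions $\alpha_j(t)$.

The FadDoS criterion, Equation (4) of Cao et al. (2023), is the case

$$m=2,\qquad\alpha_j=\lambda_1w_j^{(1)},\qquad\kappa_j=\lambda_2w_j^{(2)},\qquad\varphi_j=\varphi.$$

Its weights are fixed negative powers of $\|\check\beta_j\|_1$ and $\|\check\beta_j\|_2$, where $\check\beta$ is the penalized B-spline estimator of Cardot et al. (2003). We take them to be well defined almost surely. Unit weights give the nonadaptive version, FDoS.

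We write $s\in\operatorname{Sgn}(u)$ if $|s|\le1$ and $s=\operatorname{sgn}u$ wherever $u\ne0$.

**Lemma 1.** *Minimizers of (2) exist and share one residual vector $r$. Let $G_j=\sum_ir_iX_{ij}$, and let $u_j$ be the unique minimizer over $H^m$ of*

$$\tfrac12\|u\|_{\varphi_j}^2+\int\alpha_j|u|-\int G_ju.\tag{3}$$

*Every minimizer of (2) has $\hat\beta_j=c_ju_j$ with $c_j\ge0$, and $\|u_j\|_{\varphi_j}=\kappa_j$ if $\hat\beta_j\ne0$. Moreover, $u_j\in W^{2m,\infty}$ and, almost everywhere,*

$$(-1)^m\varphi_ju_j^{(2m)}+u_j=G_j-\alpha_js_j,\qquad s_j\in\operatorname{Sgn}(u_j).\tag{4}$$

We call $u_j$ the *shape* of the $j$th estimate. A selected coefficient has the same signs as its shape.

### 2.3 The B-Spline Estimator

Let $m=2$ and let the $\alpha_j$ be constant in $t$. Let $B_k$ be the B-splines of fixed degree $d\ge3$ on $M$ intervals of length $\Delta=1/M$, with coincident end knots. Following Equation (5) of Cao et al. (2023), the estimator $\hat\beta^M$ minimizes (2) over $\beta_j=\sum_kb_{jk}B_k$, with $\int|\beta_j|$ replaced by $\Delta\sum_k|b_{jk}|$. We evaluate the remaining integrals exactly.

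Its residual $r^M$ defines $G_j^M=\sum_ir_i^MX_{ij}$. The same restriction and replacement in (3), with $G_j^M$ in place of $G_j$, define the shape $u_j^M$. As in Lemma 1, either $\hat\beta_j^M=0$, or it is a positive multiple of $u_j^M$ and $\|u_j^M\|_{\varphi_j}=\kappa_j$.

## 3 Theoretical Properties

Let $\|x\|_{-m}=\sup\{\int xf:\|f\|_{H^m}\le1\}$, summed over coordinates when $x$ is vector-valued. We use the following assumptions.

**(A.1)** There are linearly independent $\phi_1,\phi_2,\ldots\in E$ whose closed span contains $C_c^\infty((0,1);\mathbb R^J)$. For every $N$, one can write $X_1=\Xi_N+\sum_{k\le N}\xi_{Nk}\phi_k$, where $(\xi_{Nk})_{k\le N}$ has a conditional Lebesgue density given the random element $\Xi_N$.

**(A.2)** The penalty levels are functions of $Z$ and a tuning vector $\tau\in\mathbb R^p$, $p\ge0$. Their domain is a countable union of sets on each of which $\alpha_j$ (in supremum norm), $\kappa_j$ and $\varphi_j$ are Lipschitz with respect to

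$$\delta=|Y-\tilde Y|+\sum_i\|X_i-\tilde X_i\|_{-m}+|\tau-\tilde\tau|.$$

**(A.3)** For some $\zeta\in(0,1]$, each $X_{ij}$ almost surely has a $\zeta$-Hölder continuous derivative.

Assumption (A.1) holds for centered Gaussian processes whose support contains the smooth compactly supported functions: take an orthonormal basis of the Cameron–Martin space. Brownian and Matérn processes are examples. It also holds for uniformly convergent series in such a system $(\phi_k)$ whose scores are independent and have densities. These series can be bounded, as Cao et al. (2023) require. Finite-dimensional designs are excluded.

FadDoS satisfies (A.2) with $\tau=(\lambda_1,\lambda_2,\varphi)$ and $p=3$. Indeed, $\check\beta$ is a rational function of $Y$ and finitely many integrals of the $X_{ij}$ against splines in $H^2$. Subregion-wise weights such as $(|\check\beta_j(t)|+\varepsilon)^{-1}$, with fixed $\varepsilon>0$, are covered for the same reason. Tuning values selected in any way from a fixed countable grid correspond to $p=0$, since the data can be partitioned by the value selected. This includes grid-based cross-validation.

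Our first result limits what tuning can achieve.

**Theorem 1 (Lower Bound on Tuning).** *Let $m\ge2$ and assume (A.1)–(A.2). With probability one, the following hold simultaneously for all $\tau$.*

1. *The shapes $u_1,\dots,u_J$ have at most $p/(m-1)$ clean boundary points in total.*
2. *If $m$ is even and the covariates have Lipschitz paths, they have at most $p/m$.*

*The same bounds hold for every minimizer of (2).*

Because the exceptional event does not depend on $\tau$, the bounds apply even to an oracle that sees both the data and the true coefficients.

**Corollary 1.** *Under (A.1), the mesh-free FDoS and FadDoS estimators satisfy the following for every $n\ge2$.*

1. *If $\beta$ has a clean boundary point and tuning is over a fixed countable grid, the sign pattern is recovered with probability zero.*
2. *If $\beta$ has at least two clean boundary points and the covariates have Lipschitz paths, then almost surely no $(\lambda_1,\lambda_2,\varphi)\in(0,\infty)^3$ recovers the sign pattern.*

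The next theorem shows that the bound $\lfloor p/2\rfloor$ for $m=2$ cannot be lowered.

**Theorem 2 (Sharpness).** *Let $m=2$ and $J\ge1$. Suppose that $X_1$ has $C^1$ paths and gives positive probability to every nonempty open subset of $C^1([0,1];\mathbb R^J)$. There is a rule satisfying (A.2) with $p=2J$ such that, with positive probability, some $\tau$ yields a minimizer with*

$$\hat\beta_j=0\ \text{ on }[0,a_j],\qquad\hat\beta_j>0\ \text{ on }(a_j,1],\qquad j=1,\dots,J,$$

*for some $a_j\in(0,1)$. When $J=1$, the conclusion also holds for FDoS and FadDoS with $\tau=(\lambda_1,\lambda_2,\varphi)$.*

A spline has only finitely many sign changes, and we next count them. Put

$$F(x)=(3x+1)^3-1,\qquad R(x)=1+\Big(\frac{x}{2x+1}\Big)^3.$$

For $|\gamma|<1$, let $(x_+,x_-)$ be the positive solution of

$$F(x_+)=\frac{1-\gamma}{1+\gamma}R(x_-),\qquad F(x_-)=\frac{1+\gamma}{1-\gamma}R(x_+),\tag{5}$$

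and define $\rho(\gamma)=9(2x_++1)^2(2x_-+1)^2$. The proof of Lemma 6 shows that this solution exists and is unique.

**Theorem 3 (Sign Changes under Knot Refinement).** *Let $m=2$ and assume (A.1)–(A.3) with $p=0$. Suppose that the penalty levels depend on neither $t$ nor $M$, and fix $n$. With probability one, every boundary point $a$ of every shape $u_j$ satisfies the following.*

1. *The number $\gamma=G_j(a)/\alpha_j$ lies in $(-1,1)$.*
2. *For every sufficiently small $\eta>0$, the number $S_M$ of sign changes of $u_j^M$ on $[a-\eta,a+\eta]$ satisfies*

$$\lim_{M\to\infty}\frac{S_M}{\log M}=\frac{2}{\log\rho(\gamma)}.$$

Whenever the $j$th covariate is selected, $S_M$ is also the count for $\hat\beta_j^M$. A remark in Section S2.3 confirms that boundary points can occur with positive probability under fixed tuning. Without (A.3), we still obtain divergence, even if the estimator is retuned for each $M$.

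**Corollary 2.** *Assume (A.1), fix $n$, and consider FDoS or FadDoS with weights that do not depend on $M$. Almost surely, along every sequence $M\to\infty$ with $\hat\beta_j^M\ne0$, the number of sign changes of $\hat\beta_j^M$ tends to infinity in each of the following cases.*

1. *Tuning is over a fixed finite grid, and $\hat\beta_j^M$ vanishes on a fixed interval of positive length.*
2. *The covariates have Lipschitz paths, tuning is over a fixed compact subset of $(0,\infty)^3$, and $\hat\beta_j^M$ vanishes on fixed neighborhoods of both $0$ and $1$.*

Finally, a convex change to the criterion removes the oscillation.

**Proposition 1.** *Suppose that $m=1$, or that $m\ge2$ and a term $\omega_j\|f^{(m-1)}\|_1$ with $\omega_j>0$ is added to each $P_j(f)$. Then, for all data with continuous covariates and all penalty levels, every boundary point of every mesh-free minimizer is clean.*

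## 4 Examples

### 4.1 Effect of the Tuning Parameters

The first coefficient in the simulation of Cao et al. (2023) is positive on $(0,1/3)$, zero on $[1/3,2/3]$ and negative on $(2/3,1)$. It has two clean boundary points. Pair it with any Lipschitz covariate process satisfying (A.1), in place of the finite-dimensional covariates used there. By Corollary 1, almost surely no member of the three-parameter family of mesh-free FadDoS estimates has the correct sign pattern, however large the sample or small the noise. The same holds for a single positive bump inside the domain.

### 4.2 Effect of the Knots

Table 1 gives the constant in Theorem 3, obtained by iterating (5).

| $\lvert\gamma\rvert$ | 0 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $\rho(\gamma)$ | 17.06 | 19.85 | 42.30 | 161.6 |
| $2/\log\rho(\gamma)$ | 0.705 | 0.669 | 0.534 | 0.393 |

*Table 1: Rounded values of the ratio $\rho(\gamma)$ and the coefficient of $\log M$.*

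At $\gamma=0$, we have $\rho^{-1/2}\approx0.242$, the classical Fuller ratio. On average, one further sign change then appears each time $M$ is multiplied by about $4.13$. The added oscillations are small: in the limiting profile, one full oscillation shrinks lengths by $\rho$ and heights by $\rho^4$. They can be invisible in a plot while still changing the reported signs.

## 5 Conclusion

For Lipschitz covariates satisfying (A.1) and tuning rules satisfying (A.2), each clean boundary of the mesh-free estimator with a second-derivative penalty costs two continuous tuning parameters. This cost is exact, and the adaptive weights of FadDoS do not reduce it. Under the conditions of Theorem 3, the B-spline estimator shows the same obstruction through a logarithmic number of sign changes.

These results concern signs and do not rule out accurate estimation or pointwise identification of zeros. The spline results fix $n$ and let $M$ grow, so they do not decide the regime of Cao et al. (2023), where $M$ is a small power of $n$. Proposition 1 removes the obstruction at the boundaries, but we have not proved sign consistency for the modified criterion.

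---

# Supplementary Material

Section S1 derives the optimality conditions, and Section S2 proves the results of Section 3. The constant $C$ may change from line to line. A null set means a subset of a Borel set of probability zero.

## S1 Derivation of the Optimality Conditions

*Proof of Lemma 1.* Let $\Pi$ be the centering projection on $\mathbb R^n$, and put $\mathcal X_jf=\Pi(\int X_{ij}f)_{i\le n}$. Minimizing (2) over $\mu$ leaves

$$\tfrac12\Big|\Pi Y-\sum_j\mathcal X_j\beta_j\Big|^2+\sum_jP_j(\beta_j).$$

This functional is continuous, convex and coercive on $(H^m)^J$, so it has a minimizer. Strict convexity of the loss in the fitted vector makes $r$ unique.

Since $\int G_jf=r^T\mathcal X_jf$, optimality is equivalent to $G_j\in\partial P_j(\hat\beta_j)$ for all $j$. When $\hat\beta_j\ne0$, this says that $u=\kappa_j\hat\beta_j/\|\hat\beta_j\|_{\varphi_j}$ satisfies

$$\langle u,\psi\rangle_{\varphi_j}=\int(G_j-\alpha_js_j)\psi\quad\text{for all }\psi\in H^m,\qquad s_j\in\operatorname{Sgn}(u).\tag{S1}$$

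Equation (S1) also characterizes the minimizer of (3). Hence $u=u_j$. For every $j$, applying (S1) to $u_j$ with $\psi\in C_c^\infty$ gives (4) and the stated regularity. ∎

## S2 Proofs

### S2.1 Proof of Theorem 1

The estimator depends on the covariates only through the weak norm $\|\cdot\|_{-m}$, in a piecewise Lipschitz way. A clean boundary imposes equations on functionals that are unbounded in this norm. A perturbation of one curve can therefore violate those equations while barely moving the estimator. Lemmas 2–4 make this precise.

**Lemma 2.** *Under (A.2), the set of pairs $(Z,\tau)$ is a countable union of pieces with the following properties. On each piece, the data, $\tau$, the penalty levels, $r$ and the $u_j\in H^m$ are bounded. The penalty levels, $r$ and the $u_j$ are also Lipschitz with respect to $\delta$.*

*Proof.* For each $(Z,\tau)$, choose a minimizer with the fewest nonzero components, and let $\mathcal A$ index them. As for the lasso (Tibshirani (2013)), the vectors $\mathcal X_j\hat\beta_j$, $j\in\mathcal A$, are linearly independent. To see this, suppose that $\sum y_j\mathcal X_j\hat\beta_j=0$ with $y\ne0$. The functions $(1+\varepsilon y_j)\hat\beta_j$ give the same fit. Their penalty is affine in $\varepsilon$ while all factors are nonnegative, and it is therefore constant by minimality. Moving $\varepsilon$ until a factor vanishes contradicts the choice of $\hat\beta$.

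Subdivide the sets in (A.2) according to $\mathcal A$ and an integer bound on the following: all quantities in the statement, $1/\varphi_j$, $c_j$ for $j\in\mathcal A$, and the reciprocal of the least singular value of $(\mathcal X_ju_j)_{j\in\mathcal A}$.

Take two points in one piece, mark the second by tildes, and put $x=|r-\tilde r|$. Adding the two variational inequalities for (3) gives

$$\|u_j-\tilde u_j\|_{H^m}\le C\big(\|G_j-\tilde G_j\|_{-m}+\|\alpha_j-\tilde\alpha_j\|_\infty+|\varphi_j-\tilde\varphi_j|\big)\le C(x+\delta).$$

The identity $\sum_{j\in\mathcal A}c_j\mathcal X_ju_j=\Pi Y-r$ and the singular value bound then give $|c_j-\tilde c_j|\le C(x+\delta)$ for $j\in\mathcal A$. Thus the difference $v$ of the two chosen minimizers satisfies $\|v\|_{H^m}\le C(x+\delta)$.

The function $P_j-\tilde P_j$ is $C\delta$-Lipschitz on $H^m$. For the group term, this holds because the derivative $\langle f,\cdot\rangle_\varphi/\|f\|_\varphi$ is Lipschitz in $\varphi$, uniformly over $f\ne0$. Adding the subgradient inequalities for the two minimizers yields

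$$\sum_j\int(G_j-\tilde G_j)v_j\ge-C\delta\|v\|_{H^m}.$$

The left side equals $(r-\tilde r)^T\sum_j\mathcal X_jv_j+O(\delta\|v\|_{H^m})$, and $\sum_j\mathcal X_jv_j=-(r-\tilde r)+O(\delta)$. Hence $x^2\le C\delta(x+\delta)$, which implies $x\le C\delta$. ∎

The next lemma uses finite-dimensional slices, in the spirit of Aronszajn (1976). Call a linear map $\Lambda:E\to\mathbb R^k$ *singular* if, for $y\ne0$, the functional $y^T\Lambda$ never agrees on $C_c^\infty((0,1);\mathbb R^J)$ with integration against a function in $(H^m)^J$.

**Lemma 3.** *Assume (A.1). Let $\Theta\subset\mathbb R^q$ be compact, and let $\nu>q/k$. Let $\Lambda_\theta:E\to\mathbb R^k$, $\theta\in\Theta$, be singular linear maps with $(\theta,x)\mapsto\Lambda_\theta x$ continuous. Suppose that, for fixed $i$ and $C$, any two members of a set $\mathcal S$ of pairs $(Z,\theta)$ satisfy*

$$|\Lambda_\theta(X_i-\tilde X_i)|\le C\Big(|\theta-\tilde\theta|^\nu+\|X_i-\tilde X_i\|_{-m}+\sum_{l\ne i}\|X_l-\tilde X_l\|_\infty+|Y-\tilde Y|\Big).\tag{S2}$$

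*Then the projection of $\mathcal S$ onto the data space is null.*

*Proof.* Inequality (S2) persists under closure, so we may take $\mathcal S$ closed.

Fix $\theta_0$. By singularity and the Hahn–Banach theorem, the pairs $(\Lambda_{\theta_0}v,v)$ with $v\in C_c^\infty$ are dense in $\mathbb R^k\times((H^m)^J)^*$. Approximate $(e_l,0)$ for each standard basis vector $e_l$, and then approximate the resulting functions uniformly using (A.1). We obtain $v_1,\dots,v_k$ in some $\operatorname{span}(\phi_1,\dots,\phi_N)$ such that $v_y=\sum y_lv_l$ satisfies

$$|\Lambda_\theta v_y|\ge|y|/2,\qquad C\|v_y\|_{-m}\le|y|/4$$

for all $y\in\mathbb R^k$ and all $\theta$ in a compact neighborhood of $\theta_0$. Finitely many such neighborhoods cover $\Theta$, so it suffices to restrict $\mathcal S$ to one of them. Its projection $\mathcal N$ is then closed.

Add $v_y$ to $X_i$, keeping the other data fixed. If both $y$ and $\tilde y$ give data in $\mathcal N$, with associated parameters $\theta$ and $\tilde\theta$, then (S2) gives

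$$|y-\tilde y|\le4C|\theta-\tilde\theta|^\nu.$$

Cover $\Theta$ by $O(\varepsilon^{-q})$ sets of diameter $\varepsilon$. The set of such $y$ has Lebesgue measure $O(\varepsilon^{k\nu-q})$ for all small $\varepsilon$, and hence measure zero.

By Fubini's theorem, every slice of $\mathcal N$ parallel to $\operatorname{span}(\phi_1,\dots,\phi_N)$ in the $i$th curve is Lebesgue null. By (A.1), $\mathcal N$ is null for the product of the covariate law and Lebesgue measure in $Y$. Model (1) makes the law of $Z$ absolutely continuous with respect to that product. ∎

Call $a$ a *flat point* of $u_j$ if $u_j^{(k)}(a)=0$ for $0\le k<2m$. Call $(j,a)$ a *junction* if $a\in(0,1)$ is flat and $s_j$ equals a constant $\varsigma\in\{-1,1\}$ almost everywhere on a one-sided neighborhood of $a$. A junction is *saturated* if also $G_j(a)=\varsigma\alpha_j(a)$.

**Lemma 4.** *Under (A.1)–(A.2), the following hold almost surely, for all $\tau$.*

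1. *If there are $K$ distinct junctions, then $K(m-1)\le p$.*
2. *If the paths are Lipschitz and there are $K$ distinct saturated junctions, then $Km\le p$.*
3. *If $p=0$, (A.3) holds and $\alpha_j$ is constant in $t$, no $a\in(0,1)$ satisfies both $|G_j(a)|=\alpha_j$ and $G_j'(a)=0$.*

*Proof.* For each closed interval $I$ with rational endpoints, fix a smooth function $\chi_I$ that equals one near $I$ and is supported in the concentric interval of triple length.

Consider a junction $(j,a)$ with $s_j=\varsigma$ on $(a,a+\eta)$. The left-sided case is symmetric. Choose $I\ni a$ so small that $\chi_I$ is supported in $(a-\eta,a+\eta)\cap(0,1)$. Multiply (4) by $\psi=t^l\chi_I$, $0\le l<m$, and integrate over $(a,1)$. Flatness removes the boundary terms, so

$$\int_a^1G_j\psi=\int_a^1\big(\varsigma\alpha_j\psi+u_j\psi+\varphi_ju_j^{(m)}\psi^{(m)}\big).\tag{S3}$$

Since $\psi^{(m)}=0$ on $I$, the last term does not depend on $a\in I$. On a piece from Lemma 2, the right side is therefore Lipschitz with respect to $\delta+|a-\tilde a|$.

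Given $K$ junctions, choose disjoint supports for those belonging to the same covariate. Put $\theta=(\tau,a_1,\dots,a_K)$ and $G=(G_1,\dots,G_J)$. Collect the left sides of (S3) as $\Lambda_\theta G\in\mathbb R^{Km}$. For part 2, append the $K$ evaluations $G_j(a)$, which equal $\varsigma\alpha_j(a)$.

These maps are singular. Near each junction, a linear combination of the functionals consists of a point mass and a polynomial of degree less than $m$ restricted to one side. If this agrees with a function in $H^m\subset C^{m-1}$, the point mass is zero. The polynomial then vanishes at the junction with its first $m-1$ derivatives, so it is zero too.

A junction requires $r\ne0$, since $r=0$ gives $u_j=0$ and $s_j=0$. Subdivide the configurations into countably many classes according to:

- the piece from Lemma 2;
- the covariate indices, intervals, sides and signs of the junctions;
- an index $i$ and an integer $N$ with $|r_i|\ge1/N$;
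- for part 2, an integer bound on the Lipschitz constants in $t$ of the covariates and the $\alpha_j$.

Within one class, the equations above give $|\Lambda_\theta G-\Lambda_{\tilde\theta}\tilde G|\le C(\delta+|\theta-\tilde\theta|)$. Also $|(\Lambda_\theta-\Lambda_{\tilde\theta})\tilde G|\le C|\theta-\tilde\theta|$. Now write

$$G-\tilde G=r_i(X_i-\tilde X_i)+\sum_{l\ne i}r_l(X_l-\tilde X_l)+\sum_l(r_l-\tilde r_l)\tilde X_l.$$

Together with Lemma 2, this proves (S2) with $\nu=1$ and $q=p+K$. By Lemma 3, the class contributes a null set if $Km>p+K$ in part 1, or if $K(m+1)>p+K$ in part 2.

For part 3, take $\theta=a$ and $\Lambda_ax=x_j(a)$. Again $r\ne0$. Subdivide as before, now also bounding the Hölder constants of the derivatives. Since $\tilde G_j'(\tilde a)=0$, we have $|\tilde G_j(a)-\tilde G_j(\tilde a)|\le C|a-\tilde a|^{1+\zeta}$. Also $|G_j(a)-\tilde G_j(\tilde a)|=|\alpha_j-\tilde\alpha_j|\le C\delta$. Thus (S2) holds with $k=q=1$ and $\nu=1+\zeta$, and Lemma 3 applies. ∎

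*Proof of Theorem 1.* Work on the event of Lemma 4. Since $m\ge2$, there are finitely many junctions for each $\tau$.

Let $a$ be a clean boundary point of $u_j$. By symmetry, suppose that $u_j=0$ just to the left of $a$ and $u_j\ge0$ on $(a,a+\eta)$. The set $\mathcal F$ of flat points is closed and contains $a$. By Rolle's theorem, it contains every accumulation point of zeros of $u_j$.

On each component of $(a,a+\eta)\setminus\mathcal F$, the zeros are therefore isolated and $s_j=1$ almost everywhere. The left endpoint of each component is thus a junction, so there are finitely many components. Since $u_j$ does not vanish identically near $a$, one of them begins at $a$. Hence $(j,a)$ is a junction, and part 1 follows from Lemma 4.

Now let $m$ be even. To the left of $a$, equation (4) gives $G_j=\alpha_js_j$, so $G_j(a)\le\alpha_j(a)$. If the inequality were strict, then $\varphi_ju_j^{(2m)}=G_j-\alpha_j-u_j<0$ just to the right of $a$. Flatness would force $u_j<0$ there, a contradiction. The junction is therefore saturated, and part 2 follows.

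The statement for minimizers follows from Lemma 1. ∎

Corollary 1 is the case $m=2$, with $p=0$ and $p=3$ respectively.

### S2.2 Proof of Theorem 2

We construct one configuration with clean boundaries and show that it persists on an open set of data.

For $\varphi>1$, let

$$k_\varphi(t)=\sum_{l\ge0}\frac{(-1)^lt^{4l+3}}{\varphi^{l+1}(4l+3)!},$$

which is positive on $(0,1]$. Define $\mathcal K_{a,\varphi}f(t)=\int_a^tk_\varphi(t-y)f(y)\,dy$ for $t\ge a$, and set it to zero for $t<a$. This function is flat at $a$ and solves $\varphi u^{(4)}+u=f$ on $(a,1)$. Write $\mathcal Bu=(u''(1),u'''(1))$.

Let $u_0\in C^1$ vanish on $[0,1/2]$ and satisfy $u_0''=(t-1/2)^3(1-t)^2$ on $[1/2,1]$. It is strictly increasing on $[1/2,1]$, and $\mathcal Bu_0=0$. For a large $\varphi_0$, set

$$x_0(t)=\begin{cases}\exp\{3\varphi_0(t-1/2)/2\},&t\le1/2,\\ 1+u_0(t)+\varphi_0u_0^{(4)}(t),&t\ge1/2.\end{cases}$$

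Then $x_0\in C^1$, $x_0(1/2)=1$, $x_0'(1/2)=3\varphi_0/2$, and $u_0=\mathcal K_{1/2,\varphi_0}(x_0-1)$.

Given data $Z$ and a real number $c$, consider the unknowns $r\in\mathbb R^n$ and $(a_j,\alpha_j,\varphi_j)_{j\le J}$. Put $G_j=\sum_ir_iX_{ij}$ and $u_j=\mathcal K_{a_j,\varphi_j}(G_j-\alpha_j)$, and impose

$$G_j(a_j)=\alpha_j,\qquad\mathcal Bu_j=0,\qquad r=\Pi Y-c\sum_j\mathcal X_ju_j.\tag{S4}$$

This system is continuously differentiable when the covariates carry the $C^1$ norm. Let $e\in\mathbb R^n$ be a centered unit vector. At $c=0$, $Y=e$ and $X_{ij}=e_ix_0$, the system has the solution $r=e$ and $(a_j,\alpha_j,\varphi_j)=(1/2,1,\varphi_0)$.

At this solution the Jacobian in the unknowns is block triangular, with the identity as the block for $r$. Writing $\mathcal K=\mathcal K_{1/2,\varphi_0}$, we have $\partial_{a_j}G_j(a_j)>0$ and

$$\partial_{a_j}\mathcal Bu_j=0,\qquad\partial_{\alpha_j}\mathcal Bu_j=-\mathcal B\mathcal K1,\qquad\partial_{\varphi_j}\mathcal Bu_j=\varphi_0^{-1}\mathcal B\mathcal Ku_0.$$

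The first identity uses $x_0(1/2)=1$. The last uses $\partial_{\varphi_j}u_j=(\mathcal Ku_0-u_0)/\varphi_0$, which follows by differentiating the differential equation. As $\varphi_0\to\infty$,

$$\varphi_0\mathcal B\mathcal Kf\to\Big(\int_{1/2}^1(1-y)f(y)\,dy,\ \int_{1/2}^1f(y)\,dy\Big).$$

The limits for $f=1$ and $f=u_0$ are linearly independent, because the strictly increasing function $u_0$ has its centroid to the right of $3/4$. Fix $\varphi_0$ large enough that the Jacobian is invertible.

By the implicit function theorem, there are a small fixed $c>0$ and a nonempty open set $U$ of data on which (S4) has a solution close to the one above. The support assumption and the Gaussian errors give $P(Z\in U)>0$.

If $c$ and $U$ are small enough, each $G_j$ is positive and strictly increasing on a fixed interval $[0,1/2+\varepsilon]$ containing $a_j$ in its interior. Hence $0<G_j\le\alpha_j$ on $[0,a_j]$. Also $u_j>0$ on $(a_j,1/2+\varepsilon]$ by positivity of $k_{\varphi_j}$, and on $[1/2+\varepsilon,1]$ by closeness to $u_0$.

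Set $s_j=G_j/\alpha_j$ on $[0,a_j]$ and $s_j=1$ elsewhere. Since $\mathcal Bu_j=0$, integration by parts proves (S1). Thus $(cu_j)_j$ minimizes (2) when $\kappa_j=\|u_j\|_{\varphi_j}$, and it has the required signs. For $J=1$, all constant positive levels are available to FDoS and FadDoS, which proves the last assertion.

It remains to give a rule with $2J$ parameters. Take $\tau=(\alpha_j,\varphi_j)_{j\le J}$. Let $\bar\beta$ minimize (2) with $\kappa_j\|f\|_{\varphi_j}$ replaced by $\|f\|_{\varphi_j}^2/(2c)$. Define $\kappa_j=\|\bar\beta_j\|_{\varphi_j}/c$ if $\bar\beta_j\ne0$, and $\kappa_j=1$ otherwise.

By strong convexity, $\bar\beta$ is Lipschitz in $\delta$ when the data are bounded and $\tau$ lies in a compact subset of $(0,\infty)^{2J}$. So (A.2) holds. At the solution of (S4), equation (S1) gives $\bar\beta_j=cu_j$, and the rule produces the required $\kappa_j$. ∎

### S2.3 Proofs of Theorem 3 and Corollary 2

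We use the following standard properties of B-splines (de Boor (2001)). They are nonnegative, sum to one, and satisfy $\int B_k\le\Delta$. Differentiating a spline takes divided differences of its coefficients. Uniform B-splines form a Riesz basis of their closed span in $L^2(\mathbb R)$. Finally, for $f=\sum b_kB_k$ and any constant $y$,

$$|b_k-y|\le C_d\sup_{\operatorname{supp}B_k}|f-y|.\tag{S5}$$

**Lemma 5.** *Fix the data. If the spline penalty levels converge to positive constants, then $r^M\to r$ and $u_j^M\to u_j$ in $H^2$, hence in $C^1$. Here $r$ and $u_j$ correspond to the limiting levels.*

*Proof.* Every spline $f$ satisfies $\Delta\|b\|_1\ge\|f\|_1$. Conversely, every $f\in H^2$ is an $H^2$ limit of splines, obtained by approximating $f''$ and integrating twice. For these splines, (S5) and Riemann sums give $\Delta\|b\|_1\to\|f\|_1$.

The minimizers $\hat\beta^M$ are bounded in $H^2$. The two facts above and weak lower semicontinuity show that each weak limit point minimizes (2). Hence $r^M\to r$.

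The same argument for (3) gives weak convergence of $u_j^M$ to $u_j$ and convergence of the minimum values. The linear term converges and the other two terms are lower semicontinuous, so the norms converge. The convergence is therefore strong. ∎

*Proof of Corollary 2.* Suppose that the number of sign changes stays bounded along a subsequence. Pass to a further subsequence along which the tuning values converge. By Lemma 5, the limiting shape has norm $\kappa_j>0$, has finitely many sign changes, and vanishes on the prescribed intervals. It therefore has at least one clean boundary point in case 1, and at least two in case 2. This contradicts Theorem 1, with $p=0$ and $p=3$ respectively. ∎

The next lemma describes the classical self-similar profile, with a constant forcing term (compare Berkovitz and Pollard (1967) and Zelikin and Borisov (1994)). We include a proof to obtain the form (5).

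**Lemma 6.** *Let $|\gamma|<1$. Suppose that $w\in W^{4,\infty}_{\rm loc}(\mathbb R)$ vanishes on $(-\infty,0]$ but on no interval $(0,x)$, and that $w^{(4)}=\gamma-s$ with $s\in\operatorname{Sgn}(w)$. Then its positive zeros are simple and form an increasing sequence $(z_k)_{k\in\mathbb Z}$ with $z_{k+2}=\rho(\gamma)z_k$.*

*Proof.* The function $\Phi=w'^2-ww''$ satisfies

$$\Phi''=w''^2-ww^{(4)}\ge(1-|\gamma|)|w|.\tag{S6}$$

Thus $\Phi>0$ and $\Phi'>0$ on $(0,\infty)$. At a positive zero, these inequalities give $w'\ne0$ and $w'w''>0$.

The function $w'w'''-\frac12w''^2-\gamma w+|w|$ has derivative zero almost everywhere and vanishes at $0$. Hence $w''^2=2w'w'''$ at every zero. In particular, the first three derivatives have the same sign at a positive zero.

The zeros accumulate at $0$ and are unbounded, because $w^{(4)}$ has sign opposite to $w$ and is bounded away from zero wherever $w\ne0$. We can therefore list them as $(z_k)_{k\in\mathbb Z}$. Put

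$$\ell_k=z_{k+1}-z_k,\qquad q_k=|w'''(z_k)|,\qquad x_k=\frac{|w''(z_k)|}{q_k\ell_k}.$$

Let $g_k=1-\gamma$ if $w>0$ on $(z_k,z_{k+1})$, and $g_k=1+\gamma$ otherwise. For $0\le y\le\ell_k$,

$$|w(z_k+y)|=q_k\Big(\frac{x_k^2\ell_k^2}{2}y+\frac{x_k\ell_k}{2}y^2+\frac{y^3}{6}\Big)-\frac{g_k}{24}y^4.$$

Evaluating this polynomial and its derivatives at $\ell_k$ gives

$$g_k\ell_k=4q_k(3x_k^2+3x_k+1),\qquad q_{k+1}=3(2x_k+1)^2q_k,\qquad x_{k+1}\ell_{k+1}=\frac{(3x_k+1)\ell_k}{3(2x_k+1)}.$$

Now $9x(3x^2+3x+1)=F(x)$ and $(3x+1)(3x^2+3x+1)=(2x+1)^3+x^3$. Eliminating the $q$'s and $\ell$'s therefore yields

$$F(x_{k+1})=(g_{k+1}/g_k)R(x_k).$$

For $x>0$, we have $xF'/F\ge1$, $0\le xR'/R\le1/3$ and $1<R<9/8$. Each step of the recursion is thus a contraction in $\log x$, with bounded image. The two-step map has a unique fixed point, and every two-sided orbit equals the resulting two-periodic orbit. This orbit is the solution of (5).

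It follows that $\ell_{k+2}/\ell_k=q_{k+2}/q_k=\rho(\gamma)$. Since $z_k=\sum_{l<k}\ell_l$, the claim follows. ∎

We next need an estimate that holds down to the knot spacing. Fix the data and the levels, and drop the index $j$. Let $b$ be the coefficient sequence of $(\varphi/\alpha)u^M$, extended by zero. Let $t_k$ be the center of an interior $B_k$. Write $D^i$ for the $i$th difference divided by $\Delta^i$, centered when $i$ is even.

Except for a bounded number of indices at each end, the optimality equation is

$$(Ab)_k=f_k-s_k,\qquad A=TD^4,\qquad f_k=\frac1{\alpha\Delta}\int(G^M-u^M)B_k,\qquad s_k\in\operatorname{Sgn}(b_k).\tag{S7}$$

Here $T$ is the Gram matrix of the uniform B-splines of degree $d-2$, divided by $\Delta$. It is a fixed symmetric banded Toeplitz matrix with nonnegative entries and row sums one. By the Riesz basis property, its symbol is a positive trigonometric polynomial. Hence $A=D^2TD^2$ is nonnegative definite, and the entries of $T^{-1}$ decay exponentially.

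By Lemma 5 and (S5), $Ab$ is bounded, apart from the end indices where it is $O(\Delta^{-4})$. Applying $T^{-1}$ shows that, on every compact subinterval of $(0,1)$ and for all large $M$,

$$|D^4b_k|\le C.\tag{S8}$$

The constant depends only on $d$ and a bound for $\|G-u\|_\infty/\alpha$.

The following lemma is a discrete counterpart of energy estimates for compact support, such as those of Bernis (1982).

**Lemma 7.** *Let $W\subset(0,1)$ be a compact interval on which $|G-u|<\gamma_0\alpha$, where $\gamma_0<1$. There is $C_0$, depending only on $d$, $\gamma_0$ and the constant in (S8), with the following property for all large $M$ and all $\ell>0$. If the interval with center $t_{k_0}$ and radius $C_0(\ell+\Delta)$ lies in $W$, and $|b_k|\le\ell^4$ for all $t_k$ in it, then $b_{k_0}=0$.*

*Proof.* For large $M$, we have $|f_k|\le\gamma_0$ on $W$. Put $c_0=\{(1-\gamma_0)/32\}^{1/4}$. If $\ell\le c_0\Delta$, then $|(Ab)_{k_0}|\le16\ell^4/\Delta^4<1-\gamma_0$. Equation (S7) gives $|s_{k_0}|<1$, so $b_{k_0}=0$.

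For $\ell>c_0\Delta$, we prove a halving step. For a sufficiently large constant $K$, if $|b_k|\le\ell^4$ within distance $2K\ell$ of a grid point, all inside $W$, then the coefficient at that point is at most $(\ell/2)^4$ in absolute value. Denote this point again by $t_{k_0}$. The constants $C$ below do not depend on $K$.

On a block of length comparable to $\ell$ with at least five grid points, (S8) shows that $b$ differs from a cubic by a sequence whose $i$th divided differences are $O(\ell^{4-i})$. The cubic is itself $O(\ell^4)$ on the block. Hence

$$|D^ib|\le C\ell^{4-i},\qquad0\le i\le4,$$

within distance $3K\ell/2$ of $t_{k_0}$.

Fix $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-1/2,1/2]$, and let $\chi_k=\chi((t_k-t_{k_0})/(K\ell))$. By (S7), $b_k(Ab)_k\le-(1-\gamma_0)|b_k|$. Since $A$ is symmetric and nonnegative definite,

$$(1-\gamma_0)\sum_k\chi_k^2|b_k|\le\langle\chi b,A(\chi b)\rangle-\langle\chi^2b,Ab\rangle=-\frac12\sum_kb_k\sum_lA_{kl}(\chi_l-\chi_k)^2b_l.$$

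For fixed $k$, and $l$ in the band of $A$, the $i$th divided difference of $l\mapsto(\chi_l-\chi_k)^2$ is at most $CK^{-2}\ell^{-i}$ in absolute value, for $0\le i\le4$. Here we used $\Delta<\ell/c_0$. The discrete Leibniz rule therefore bounds the inner sum by $CK^{-2}$. Only $O(K\ell/\Delta)$ indices $k$ contribute, so

$$\Delta\sum_k\chi_k^2|b_k|\le C\ell^5/K.$$

Since $|Db|\le C\ell^3$, we have $|b_k|\ge|b_{k_0}|/2$ within distance $|b_{k_0}|/(2C\ell^3)$ of $t_{k_0}$. The left side is thus at least $|b_{k_0}|^2/(C\ell^3)$. Hence $|b_{k_0}|^2\le C\ell^8/K$, which proves the halving step.

Apply this step at every available grid point, and repeat until $\ell\le c_0\Delta$. The interval loses at most $4K\ell$ at each end, where $\ell$ is the initial value. The first case then finishes the proof. ∎

*Proof of Theorem 3.* Work on the events of Theorem 1 and Lemma 4. By symmetry, suppose that $u$ vanishes just to the left of $a$.

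*Step 1: strict inequality.* Equation (4) gives $|G|\le\alpha$ just to the left of $a$. Suppose that $G(a)=\alpha$. Then $G'(a)\ge0$, and part 3 of Lemma 4 gives $G'(a)>0$. Since $u(t)=O((t-a)^4)$,

$$\varphi u^{(4)}\ge G-\alpha-u>0$$

just to the right of $a$. Thus $u>0$ there, and $a$ is clean. This contradicts Theorem 1 with $p=0$. The case $G(a)=-\alpha$ is symmetric, so $|\gamma|<1$.

*Step 2: the discrete boundary.* Fix $\gamma_0\in(|\gamma|,1)$. Take any $\eta$ so small that $W=[a-2\eta,a+2\eta]\subset(0,1)$, $u=0$ on $[a-2\eta,a]$, and $|G-u|<\gamma_0\alpha$ on $W$.

By Lemma 5 and (S5), the coefficients with $t_k\in[a-2\eta,a]$ tend to zero uniformly. By Lemma 7, they vanish exactly on $[a-2\eta+o(1),a-o(1)]$. Let $a_M$ be the first $t_k\ge a-3\eta/2$ with $b_k\ne0$. Since $u$ does not vanish identically near $a$, we have $a_M\to a$.

Summing (S8) from the zero region gives, for $t_k\in[a-\eta,a+\eta]$,

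$$|D^ib_k|\le C(|t_k-a_M|+\Delta)^{4-i},\qquad0\le i\le4.\tag{S9}$$

Lemma 7 applied at $a_M$ gives

$$\max_{|t_k-a_M|\le h}|b_k|\ge\Big(\frac{h}{2C_0}\Big)^4,\qquad2C_0\Delta\le h\le\eta.\tag{S10}$$

*Step 3: intermediate scales.* Consider any sequence with $M\to\infty$, $h\to0$ and $h/\Delta\to\infty$, and put

$$w_M(x)=\frac{\varphi}{\alpha h^4}u^M(a_M+hx).$$

By (S9), a subsequence converges in $C^1_{\rm loc}$ to a function $w$ that vanishes on $(-\infty,0]$. The rescaled coefficients $b_k/h^4$ converge locally uniformly to the same function. By (S10), $w$ vanishes on no interval $(0,x)$.

Test (S7) against a smooth compactly supported function of $x$, and move $A$ onto the test function. On bounded $x$-intervals, $f_k\to\gamma$ uniformly. Along a further subsequence, the step functions formed from $s_k$ converge weak-star to some $s$, and uniform convergence of the coefficients gives $s\in\operatorname{Sgn}(w)$. Since $T$ has row sums one, the limiting equation is $w^{(4)}=\gamma-s$. Lemma 6 therefore applies to $w$.

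Write $\rho=\rho(\gamma)$ and fix an integer $L\ge1$. The function $w$ has exactly $2L$ zeros in $(1,\rho^L]$, all simple. For large $M$ along the subsequence, $w_M$ thus has between $2L-1$ and $2L+1$ zeros there, all simple.

Since the original sequence was arbitrary, there are $C_1$ and $h_0>0$ with the following property for all large $M$. Whenever $C_1\Delta\le h\le h_0$, the function $u^M$ has between $2L-1$ and $2L+1$ zeros in $(a_M+h,a_M+\rho^Lh]$, all simple. We may assume that $\rho^Lh_0<\eta/2$.

*Step 4: counting.* Use the adjacent intervals given by $h=C_1\Delta\rho^{Li}\le h_0$, $i=0,1,\dots$. There are $\log M/(L\log\rho)+O(1)$ of them.

Between $a-\eta$ and the first of these intervals, $u^M$ has a bounded number of nonzero polynomial pieces, and hence a bounded number of sign changes.

The part to their right lies in $[a+h_0/2,a+\eta]$. The calculation in (S6), now applied to (4), gives

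$$\varphi(u'^2-uu'')''\ge(1-\gamma_0)\alpha|u|\quad\text{on }W.$$

So all zeros of $u$ in $(a,a+2\eta]$ are simple. By $C^1$ convergence, this part also contributes a bounded number of sign changes.

Consequently,

$$\frac{2-1/L}{\log\rho}\le\liminf_{M\to\infty}\frac{S_M}{\log M}\le\limsup_{M\to\infty}\frac{S_M}{\log M}\le\frac{2+1/L}{\log\rho}.$$

Letting $L\to\infty$ completes the proof. ∎

**Remark.** Under the assumptions of Theorem 2 with $J=1$, boundary points occur with positive probability for some fixed levels. Take one data set constructed in Section S2.2 and freeze its levels. On a compact interval $W\subset(0,a_1)$, we have $u=0$ and $|G|<\alpha$. The compactness argument of Lemma 5 shows that $r$ and $u$ depend continuously on the data. For all nearby data, Lemma 7 therefore makes $u^M$ vanish on the middle third of $W$ for large $M$, and the same follows for $u$. Also $r\ne\Pi Y$ by continuity, so $\hat\beta\ne0$. Hence $\hat\beta$ has a boundary point on a nonempty open set of data.

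### S2.4 Proof of Proposition 1

Let $a$ be a boundary point of $\hat\beta_j$, with the zero subregion on its left, and drop the index $j$. Put $u=\kappa\hat\beta/\|\hat\beta\|_\varphi$ and $v=u^{(m-1)}$.

For $m\ge2$, optimality gives $s\in\operatorname{Sgn}(u)$ and $\bar s\in\operatorname{Sgn}(v)$ such that

$$\int\big(\varphi v'\psi^{(m)}+\omega\bar s\,\psi^{(m-1)}\big)=\int(G-u-\alpha s)\psi,\qquad\psi\in C_c^\infty(0,1).$$

The $(m-1)$th distributional derivative of $\varphi v''-\omega\bar s$ is thus bounded. Hence

$$\varphi v''=\omega\bar s+Q$$

for a continuous function $Q$. For $m=1$, equation (4) has this form with $\omega=\alpha$, $\bar s=s$ and $Q=u-G$.

After changing all signs if necessary, suppose that $Q(a)\ge0$. Then $\omega+Q>0$ on some interval $[a,a+\eta]$. On each component of $\{v>0\}\cap(a,a+\eta)$, the function $v$ is convex and vanishes at the left endpoint. It cannot return to zero, so the component extends to $a+\eta$.

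There is therefore at most one such component. Thus either $v>0$ or $v\le0$ on a right neighborhood of $a$. All lower derivatives of $u$ vanish at $a$, so integrating $m-1$ times shows that $u\ge0$ or $u\le0$ there. The boundary point is clean. ∎
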